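\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Probability of No Return in a Chaotic Cavity with Broken Time-Reversal Invariance:\\ an Elementary Derivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Fyodorov's formula for the distribution of the probability $\tau$ of no return into an entrance channel, without supersymmetry. The cavity is a large GUE matrix at the band centre, with uniform absorption and any fixed number of arbitrarily coupled channels. The channels other than the entrance may also lead into an independent, strictly passive medium. In an asymptotically equivalent circular model, the normalised intensities of the scattering state have an affine density on a simplex, so the distribution function is a volume times a value at a centroid. For thick wires described by the DMPK equation and attached to such a cavity, we also recover the laws for a lossless open wire and for a weakly absorbing semi-infinite one.
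\end{abstract}
\maketitle

A wave sent into a chaotic cavity through one channel may be absorbed or may leave through another channel. The total probability of these events, $\tau=1-|S_{11}|^2$, is the probability of no return (PNR). Its distribution for broken time-reversal invariance was found by Fyodorov \cite{F}. The purpose of this paper is to derive that distribution from the random-matrix model by elementary means.

Let the $N\times N$ Hamiltonian $H$ be drawn from the Gaussian Unitary Ensemble (GUE) with weight $\exp(-\frac N2{\rm tr}H^2)$. As in \cite{F}, we work at the band centre, at energy $i\epsilon$. The mean level spacing is $\Delta=\pi/N$ and the absorption strength is $\eta=2\pi\epsilon/\Delta=2N\epsilon$. By unitary invariance the $M$ orthogonal channel vectors can be taken as $W_a=\sqrt{\gamma_a/\pi}\,e_a$. The effective Hamiltonian is then $H-i\Gamma$, and
\begin{equation}\label{S}
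S_{11}=1-2\gamma_1\left[(\epsilon+iH+\Gamma)^{-1}\right]_{11},\qquad
\Gamma=\gamma_1\oplus\Gamma'\oplus0_{N-M},
\end{equation}
with $\Gamma'={\rm diag}(\gamma_2,\dots,\gamma_M)$.

To include extended samples, we also allow $-i\Gamma'$ to be the self-energy of a medium attached to channels $2,\dots,M$. Thus $\Gamma'$ is any random matrix of size $M-1$ with $\Gamma'+\Gamma'^\dagger>0$, independent of $H$ and with a law not depending on $N$. The reflection matrix of the medium, $r'=(1-\Gamma')(1+\Gamma')^{-1}$, has norm less than one. We write the eigenvalues of $1-r'r'^\dagger$ as
\[
T_a=\frac2{1+g_a},\qquad 1\le g_a<\infty,\qquad a=2,\dots,M,
\]
and put $T_1=4\gamma_1/(1+\gamma_1)^2$. For ordinary channels these are the usual transmission coefficients, with $g_a=(\gamma_a+\gamma_a^{-1})/2$. Angular brackets will denote averages. For $x>1$ define
\begin{equation}\label{F}
{\cal F}(x,\lambda)=e^{-\eta(x-\lambda)}\Big\langle\prod_{a=2}^M\frac{g_a+\lambda}{g_a+x}\Big\rangle,\qquad
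F(x)=\int_{-1}^1\frac{{\cal F}(x,\lambda)}{x-\lambda}\,d\lambda,\qquad P=\hat LF,
\end{equation}
where $\hat L=\frac d{dx}(x^2-1)\frac d{dx}$ is the Legendre operator.

\medskip
\noindent{\bf Theorem.} {\it In the model (\ref{S}) fix $M\ge1$, $\gamma_1>0$ and $\eta\ge0$, excluding the trivial case $M=1$, $\eta=0$, where $\tau\equiv0$. Let $N\to\infty$.

(a) For $\gamma_1=1$, $S_{11}$ converges in law to a variable $s$ whose law is invariant under rotations of the unit disc. The variable $X=(1+|s|^2)/(1-|s|^2)$ has density $P(x)/2$ on $(1,\infty)$.

(b) For every $\gamma_1$, the PNR converges in law, and the limit has density
\begin{equation}\label{main}
{\cal P}(\tau)=\frac1{\pi\tau^2}\int_0^\pi P(A+B\cos\theta)\,d\theta,
\end{equation}
where}
\[
A=\Big(\frac2\tau-1\Big)\Big(\frac2{T_1}-1\Big),\qquad
B=\frac{4\sqrt{(1-\tau)(1-T_1)}}{\tau T_1}.
\]

For ordinary channels these are Eqs.~(4)--(6) of \cite{F}. The derivation there starts from the law of the local Green function, which had been computed in the supersymmetric $\sigma$-model \cite{MF,FA}. The case of one perfect channel appears in \cite{BB}, and one nonideal channel is also treated in \cite{SS}. Fyodorov and Savin \cite{FS} explained the form of (\ref{main}) by the uniformity of the reflection phase, which leaves the function $P$ to be found. The general treatment in \cite{FSS} again uses the $\sigma$-model; see \cite{rev} for a recent review. Without absorption, a nonideal lead can also be handled through the Poisson kernel and hypergeometric functions of matrix argument \cite{JVK}.

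Our proof computes the law of the whole scattering state, which turns out to be simpler than that of $S_{11}$. The resulting density, Eq.~(\ref{w}) below, is the step we have not found in the literature. It requires only the mean square of one determinant. No Grassmann variables, saddle points, characters or analytic continuation are used. From random-matrix theory the proof of the Theorem takes only the textbook facts listed before Lemma~3.

We first deduce (b) from (a), following \cite{F,FS}. The rank-one resolvent identity gives $S_{11}=(1-i\gamma_1G)/(1+i\gamma_1G)$, where the local Green function $G$ does not depend on $\gamma_1$. If $s$ is the value at $\gamma_1=1$, then
\[
S_{11}=\frac{s+\rho}{1+\rho s},\qquad \rho=\frac{1-\gamma_1}{1+\gamma_1},\qquad\rho^2=1-T_1 .
\]
This map of the disc preserves the hyperbolic area $4d^2s/(1-|s|^2)^2=dX\,d\arg s$. By (a), the limiting density of $s$ with respect to this area is $P(X)/4\pi$. In the coordinates $S_{11}=\sqrt{1-\tau}\,e^{i\theta}$ the area element is $2\tau^{-2}d\tau\,d\theta$, and
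\[
X=\frac{2|1-\rho S_{11}|^2}{T_1\tau}-1=A-{\rm sgn}(\rho)\,B\cos\theta .
\]
Integration over $\theta$ gives (\ref{main}). In the same way, (a) says that $G$ has density $P(x)/[4\pi({\rm Im}\,G)^2]$ in the lower half-plane, with $x=(|G|^2+1)/(2|{\rm Im}\,G|)$. This is the formula that \cite{F} takes from \cite{MF,FA}, and we now prove it.

\bigskip
{\bf I. The chaotic cavity.}

We solve a circular model exactly and then compare it with (\ref{S}). The following identity is the simplest case of a formula of Fyodorov and Khoruzhenko \cite{FK}.

\medskip
\noindent{\bf Lemma 1.} {\it Let $C,D$ be $n\times n$ matrices, with $C$ invertible, and let $V$ be Haar distributed in $U(n)$. Then}
\[
\langle|\det(CV-D)|^2\rangle=\frac{n+1}2\int_{-1}^1\det\Big(\frac{1+\lambda}2\,CC^\dagger+\frac{1-\lambda}2\,DD^\dagger\Big)d\lambda .
\]

\noindent{\it Proof.} After factoring out $C$ and using the singular value decomposition, we may take $C=1$ and $D$ diagonal. Expand in principal minors:
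\[
\det(V-D)=\sum_I\det V_{II}\prod_{a\notin I}(-D_{aa}).
\]
Different terms are uncorrelated, since each row of $V$ can be multiplied by an independent phase. The $\binom nk$ minors formed from $k$ given rows have equal mean squares, and their squared moduli sum to one by the Cauchy--Binet formula. So for $|I|=k$,
\[
\langle|\det V_{II}|^2\rangle=\binom nk^{-1}=\frac{n+1}2\int_{-1}^1\Big(\frac{1+\lambda}2\Big)^k\Big(\frac{1-\lambda}2\Big)^{n-k}d\lambda .
\]
Summing over $I$ proves the claim. $\square$

\medskip
Let $U$ be Haar distributed in $U(N)$, and put $n=N-1\ge1$. Send a unit wave into the first channel of $U$, and terminate the others with a fixed $n\times n$ reflection matrix $r$, where $\|r\|<1$. The outgoing amplitudes $b\in\mathbb C^N$ solve
\begin{equation}\label{b}
b=U\big(e_1+(0\oplus r)\,b\big).
\end{equation}
Write the eigenvalues of $1-rr^\dagger$ as $2/(1+g_a)$, $a=2,\dots,N$, and put
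\[
f(x,\lambda)=\prod_{a=2}^N\frac{g_a+\lambda}{g_a+x}.
\]

\noindent{\bf Lemma 2.} {\it The law of $b_1$ is rotation invariant. For $X=(1+|b_1|^2)/(1-|b_1|^2)$ and $x>1$,}
\begin{equation}\label{tail}
{\rm Prob}(X>x)=\frac12\int_{-1}^1f\Big[N-\sum_{a=2}^N\frac{g_a^2-1}{(g_a+x)(g_a+\lambda)}\Big]d\lambda
=-\frac{x^2-1}2\,\frac d{dx}\int_{-1}^1\frac{f\,d\lambda}{x-\lambda}.
\end{equation}

\noindent{\it Proof.} Multiplying the first row of $U$ by a phase multiplies $b_1$ by that phase, which proves the invariance. By the invariance of Haar measure we may also take $r$ diagonal, with $r_a^2=(g_a-1)/(g_a+1)$.

We find the law of the line spanned by $b$ by a Kac--Rice argument. Arguments of this kind are used for eigenvectors in \cite{DS,KR}. Ours needs only Archimedes' theorem: a uniform unit vector in $\mathbb C^{n+1}$, projected on a complex hyperplane, is uniform in the unit ball of that hyperplane. Equivalently, its squared moduli are uniform on a simplex and its phases are independent and uniform.

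Let $Y$ consist of the last $n$ rows of $U^\dagger$, let $\hat r=(0\ \ r)$ be $n\times N$, and put $Z=Y-\hat r$. The $n$ singular values of $Z$ are at least $1-\|r\|$, and by (\ref{b}) its kernel is spanned by $b$. Take an independent uniform unit vector $\psi$, and let $0<\alpha<1-\|r\|$. The map $Z:b^\perp\to\mathbb C^n$ has real Jacobian $\det ZZ^\dagger$. Hence, for fixed $U$, the event $|Z\psi|<\alpha$ has probability $\alpha^{2n}/\det ZZ^\dagger$. On this event $\psi$ lies within $\alpha/(1-\|r\|)$ of the line of $b$. For any continuous function $\varphi$ on the space of lines we therefore have, uniformly in $U$,
\begin{equation}\label{KR}
\varphi(b)=\lim_{\alpha\to0}\alpha^{-2n}\big\langle\varphi(\psi)\,\det(ZZ^\dagger)\,{\bf 1}_{|Z\psi|<\alpha}\big\rangle_\psi .
\end{equation}

Now average (\ref{KR}) over $U$, first at fixed $\psi$. The vector $v=Y\psi$ is uniform in the unit ball, so the event $|v-\hat r\psi|<\alpha$ has probability $\alpha^{2n}$. Given $v$, the restriction of $Y$ to $\psi^\perp$ is $CV$, with $C=(1-vv^\dagger)^{1/2}$ and $V$ Haar distributed. This follows from $YY^\dagger=1$ and invariance under unitary maps of $\psi^\perp$. The conditional mean of $\det ZZ^\dagger$ is thus bounded and continuous in $v$, and the limit sets $v=\hat r\psi$.

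At that point $Z\psi=0$, so $\det ZZ^\dagger=|\det(CV-D)|^2$, where $D$ is the restriction of $\hat r$ to $\psi^\perp$. The two matrices
\[
CC^\dagger=1-vv^\dagger,\qquad DD^\dagger=rr^\dagger-vv^\dagger
\]
contain the same rank-one term. By Lemma~1, the line of $b$ has the following density with respect to the uniform probability measure:
\begin{equation}\label{w}
\begin{split}
w(\psi)&=\frac N2\int_{-1}^1\det\Big(\frac{1+\lambda}2+\frac{1-\lambda}2\,rr^\dagger-vv^\dagger\Big)d\lambda\\
&=\frac N2\int_{-1}^1\Big(\prod_{a=2}^N\frac{g_a+\lambda}{g_a+1}\Big)\Big(1-\sum_{a=2}^N\frac{g_a-1}{g_a+\lambda}\,p_a\Big)d\lambda,\qquad p_a=|\psi_a|^2 .
\end{split}
\end{equation}
This is an affine function of $(p_2,\dots,p_N)$, which under the reference measure is uniform on the simplex $p_a\ge0$, $\sum_{a\ge2}p_a\le1$.

Taking norms in (\ref{b}) gives the flux balance $1-|b_1|^2=\sum_{a\ge2}2|b_a|^2/(1+g_a)$. With $\psi=b/|b|$ it follows that $X-1=p_1\big/\sum_{a\ge2}\frac{p_a}{1+g_a}$. Since $p_1=1-\sum_{a\ge2}p_a$,
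\[
X>x\quad\Longleftrightarrow\quad\sum_{a\ge2}\frac{p_a}{q_a}<1,\qquad q_a=\frac{g_a+1}{g_a+x}.
\]
This is a smaller simplex, with relative volume $\prod_aq_a$ and centroid $p_a=q_a/N$. The integral of an affine function over it is the volume times the value at the centroid. That is the first equality in (\ref{tail}).

For the second, integrate over $\lambda\in[-1,1]$ the identity
\[
-(x^2-1)\,\partial_x\frac f{x-\lambda}+\partial_\lambda\frac{(1-\lambda^2)f}{x-\lambda}
=f\Big[N-\sum_{a=2}^N\frac{g_a^2-1}{(g_a+x)(g_a+\lambda)}\Big].
\]
To check the identity, note that the terms in which $f$ is not differentiated add up to $f$. Each factor of $f$ contributes $f$ times
\[
\frac1{x-\lambda}\Big(\frac{x^2-1}{g_a+x}-\frac{\lambda^2-1}{g_a+\lambda}\Big)=1-\frac{g_a^2-1}{(g_a+x)(g_a+\lambda)}.\qquad\square
\]

We now return to the GUE. The equivalence of the Hamiltonian and circular descriptions is familiar from Brouwer's work \cite{B}, and microscopic limits of resolvents are studied in \cite{AW}. We prove the version needed here. Compare
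\begin{equation}\label{Lam}
\Lambda=\epsilon+iH\qquad\mbox{with}\qquad\Lambda=\frac{1-zU}{1+zU},\qquad z=e^{-2\epsilon'},\quad\epsilon'=\epsilon+N^{-2}.
\end{equation}
The term $N^{-2}$ keeps $z<1$ when $\eta=0$. Write the eigenvalues of $H$ as $y_j/N$, and those of $U$ as $e^{-2iy_j/N}$ with $|y_j|\le\pi N/2$.

We use these standard facts, valid for both ensembles \cite{Mehta}. The eigenvector matrix is Haar distributed and independent of the $y_j$. Any fixed set of its entries, multiplied by $\sqrt N$, tends to independent standard complex Gaussians. The $y_j$ form a determinantal process with Hermitian kernel, symmetric under $y\to-y$, which converges to the sine process of density $1/\pi$.

The mean density of the $y_j$ is also bounded uniformly in $y$ and $N$. For $U$ it is $1/\pi$. For $H$ it is $(2N)^{-1/2}\sum_{k<N}u_k(y/\sqrt{2N})^2$, where the $u_k$ are the Hermite functions. Mehler's formula with $q=e^{-1/N}$ gives $\sum_{k<N}u_k^2\le e\sum_kq^ku_k^2\le e/\sqrt{\pi(1-q^2)}=O(\sqrt N)$.

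\medskip
\noindent{\bf Lemma 3.} {\it For fixed $M$ and $\eta\ge0$, the upper left $M\times M$ block $K$ of $\Lambda^{-1}$ has the same limit in law for both choices in (\ref{Lam}).}

\medskip
\noindent{\it Proof.} Let $\zeta_j/\sqrt N$ consist of the first $M$ components of the $j$th eigenvector. Then
\[
K=\sum_jh(y_j)\,\zeta_j\zeta_j^\dagger,\qquad
h(y)=\frac1{\eta/2+iy}\quad\mbox{or}\quad h(y)=\frac1N\coth\Big(\epsilon'+\frac{iy}N\Big).
\]
The second function tends to the first locally uniformly on $y\ne0$. So, for each $R$, the part of the sum with $|y_j|\le R$ has the same limit in law in both cases. It suffices to show that the rest has mean square $O(1/R)$, uniformly in $N$.

In both cases ${\rm Im}\,h$ is odd, $|h|=O(1/|y|)$ and ${\rm Re}\,h=O(1/y^2)$, uniformly in $N$ on the range of the $y_j$. Put $h_j=h(y_j){\bf 1}_{|y_j|>R}$. The bounded, even density gives
\[
\Big\langle\sum_jh_j\Big\rangle=O(1/R),\qquad\Big\langle\sum_j|h_j|^2\Big\rangle=O(1/R).
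\]
For a determinantal process with Hermitian kernel $k$, the function $|k(y,y')|^2$ is positive semidefinite as a kernel, so ${\rm Var}\sum_jh_j\le\langle\sum_j|h_j|^2\rangle$. This controls $\sum_jh_j$.

It remains to bound $\sum_jh_jd_j$, where $d_j$ is a fixed entry of $\zeta_j\zeta_j^\dagger-1$. The $d_j$ are exchangeable, sum to zero, and have bounded variance $\sigma^2$. Their covariances are therefore $-\sigma^2/(N-1)$. Given the $y_j$, the mean square of $\sum_jh_jd_j$ is at most $2\sigma^2\sum_j|h_j|^2$, as required. $\square$

\medskip
\noindent{\it Proof of part (a).} Set $\gamma_1=1$ and condition on $\Gamma'$. With $\Gamma_M=1\oplus\Gamma'$, the resolvent identity gives
\[
S_{11}=1-2\left[(\Lambda+\Gamma)^{-1}\right]_{11}=1-2\left[(1+K\Gamma_M)^{-1}K\right]_{11}.
\]
This is continuous on the closed set $K+K^\dagger\ge0$, where $K$ takes its values, because $\Gamma_M^{-1}+K$ has positive definite Hermitian part. By Lemma~3 we may use the circular $\Lambda$.

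Write $2(\Lambda+\Gamma)^{-1}e_1=(1+zU)\chi$ and $b=U\chi$. Then $(1+\Gamma)\chi=2e_1+z(1-\Gamma)b$. This is (\ref{b}) with $r=z(r'\oplus1_{N-M})$, and $S_{11}=-zb_1$. As $N\to\infty$ we have $z\to1$, and $M-1$ of the parameters in Lemma~2 tend to $g_2,\dots,g_M$. The other $N-M$ equal $g=\coth2\epsilon'$. Since $N/g\to\eta$,
\[
\Big(\frac{g+\lambda}{g+x}\Big)^{N-M}\longrightarrow e^{-\eta(x-\lambda)},
\]
uniformly in $\lambda$ and together with the $x$-derivative. So the probability (\ref{tail}) tends to
\begin{equation}\label{Q}
Q(x)=-\frac{x^2-1}2F'(x)=\frac{x^2-1}2\int_{-1}^1\Big[\frac{\cal F}{(x-\lambda)^2}-\frac{\partial_x{\cal F}}{x-\lambda}\Big]d\lambda .
\end{equation}

No mass is lost at the ends. The kernel $(x^2-1)/[2(x-\lambda)^2]$ is a probability density on $[-1,1]$ that concentrates at $\lambda=1$ as $x\downarrow1$. The second term vanishes in that limit, so $Q(1+)={\cal F}(1,1)=1$. Also $Q(\infty)=0$, since ${\cal F}$ and $x\partial_x{\cal F}$ tend to zero when $M\ge2$ or $\eta>0$. Thus the limit law is rotation invariant, and $X$ has density $-Q'=P/2$.

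Finally, average over $\Gamma'$. The average commutes with the $x$-derivatives, which are bounded uniformly in $g_a\ge1$. The Theorem is proved. $\square$

\medskip
The explicit cases follow by substitution. For $M=1$ we have $F(x)=\int_{x-1}^{x+1}e^{-\eta u}du/u$, so $Q(x)=e^{-\eta x}(x\sinh\eta+\cosh\eta)$. Then (\ref{main}) gives Eq.~(8) of \cite{F}:
\begin{equation}\label{one}
{\cal P}(\tau)=\frac{2e^{-\eta A}}{\tau^2}\Big\{\big[(\eta A-1)\sinh\eta+\eta\cosh\eta\big]I_0(\eta B)-\eta B\sinh\eta\;I_1(\eta B)\Big\},
\end{equation}
where $I_0,I_1$ are modified Bessel functions. A second channel subtracts $2e^{-\eta x}\sinh\eta/[\eta(g_2+x)]$ from $F$. For $T_1=T_2=1$ this adds to (\ref{one}) the term
\[
\frac{e^{2\eta}-1}\eta\,e^{-2\eta/\tau}\Big(\frac12+\frac\eta\tau+\frac{2\eta^2}{\tau^2}-\frac{2\eta^2}{\tau^3}\Big),
\]
which corrects the prefactor printed in Eq.~(10) of the arXiv version of \cite{F}. For $M\ge2$ perfect channels and $\eta=0$, the two forms of (\ref{tail}) give $Q=[2/(1+x)]^{M-1}$, so ${\cal P}(\tau)=(M-1)\tau^{M-2}$.

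\bigskip
{\bf II. Quasi-1D systems.}

The two wire distributions of \cite{F} can also be derived without $\sigma$-model input. Take $\eta=0$ and $\gamma_1=1$, and let $r'$ be the reflection matrix of a wire with $n=M-1$ channels. The cavity acts as an ergodic contact, and the limit $N\to\infty$ has already been taken. We describe the wire by the Dorokhov--Mello--Pereyra--Kumar (DMPK) model \cite{RMP}. In this section $f$ is the product of $(g_a+\lambda)/(g_a+x)$ over the $n$ channels of the wire.

\medskip
{\it Lossless wire with an open far end.} Let $t$ be the length in units of $\xi=n\ell$, where $\ell$ is the mean free path. In the DMPK model the $g_a$ start from $1$ and diffuse with generator
\[
{\cal D}=J^{-2}\sum_a\partial_{g_a}(g_a^2-1)J^2\partial_{g_a}=J^{-1}\Big(\sum_a\hat L_{g_a}-c\Big)J,
\qquad J=\prod_{a<b}(g_a-g_b),\quad c=\sum_{j<n}j(j+1).
\]
The second form holds because $J$ is proportional to a determinant of the Legendre polynomials ${\rm P}_0,\dots,{\rm P}_{n-1}$, which satisfy $\hat L{\rm P}_j=j(j+1){\rm P}_j$.

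It is known that $\langle f\rangle$ obeys a closed equation \cite{RBF}. Here is a short derivation. Up to a constant, $Jf/(x-\lambda)$ is the determinant with rows
\[
\big({\rm P}_0(y),\dots,{\rm P}_{n-1}(y),(x+y)^{-1}\big),\qquad y=g_2,\dots,g_M,-\lambda .
\]
The expression $\hat L_y(x+y)^{-1}=-2(1+xy)/(x+y)^3$ is symmetric in $x$ and $y$. So $\sum_a\hat L_{g_a}+\hat L_\lambda$ acts on this determinant as $c+\hat L_x$, that is,
\[
{\cal D}\frac f{x-\lambda}=(\hat L_x-\hat L_\lambda)\frac f{x-\lambda}.
\]
Integration over $\lambda$ removes $\hat L_\lambda$. Applying $\hat L_x$ then gives ${\cal D}P=\hat LP$ for the function $P$ at fixed $g_a$.

By the first form of (\ref{tail}), the $k$th derivative of $Q$ is $O(x^{-k})$ on $x\ge1$, uniformly in the $g_a$ for fixed $n$. Hence $P$ and $\hat LP$ are bounded, and Dynkin's formula shows that the averaged $P$ satisfies $\partial_tP=\hat LP$. This is the radial heat equation on the hyperbolic plane, whose bounded solutions are determined by their initial data \cite{Chavel}. For every $n$, therefore, the law of $s$ evolves by the hyperbolic heat semigroup.

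At $t=0$ we have $Q=[2/(1+x)]^n$, so the initial law concentrates at $s=0$ as $n\to\infty$. For fixed $t>0$ the limit law is thus the heat kernel. Its standard expansion in conical functions \cite{Chavel}, written in terms of $\tau=2/(1+X)$, is Eqs.~(12)--(13) of \cite{F}:
\begin{equation}
{\cal P}(\tau)=\frac1{2\tau^2}\int_0^\infty k\tanh\frac{\pi k}2\;{\rm P}_{-\frac12+\frac{ik}2}\Big(\frac2\tau-1\Big)\,e^{-t(1+k^2)/4}\,dk .
\end{equation}

{\it Semi-infinite absorbing wire.} In this model the $g_a\ge1$ have joint density proportional to $J^2\prod_ae^{-2\delta g_a/n}$ \cite{Lag}, where $\delta$ is the dimensionless absorption. Equivalently, $\mu_a=2\delta(g_a-1)/n$ are the eigenvalues of $\Xi\Xi^\dagger$ for an $n\times n$ standard complex Gaussian matrix $\Xi$. We let $n\to\infty$ and $\delta\to0$, at any relative rate.

Put $\Pi(y)=\prod_a[1+y/(n\mu_a)]^{-1}$ for $y\ge0$. This is the average of $\exp[-\frac yn\zeta^\dagger(\Xi\Xi^\dagger)^{-1}\zeta]$ over a standard complex Gaussian vector $\zeta$. The quantity $1/[(\Xi\Xi^\dagger)^{-1}]_{11}$ is the squared distance from the first row of $\Xi$ to the span of the others, so it is exponential with mean one. Unitary invariance now gives, locally uniformly in $y$,
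\[
\langle\Pi(y)\rangle=\int_0^\infty e^{-q}\Big(1+\frac y{nq}\Big)^{-n}dq\ \longrightarrow\
\Phi(y)=\int_0^\infty e^{-q-y/q}dq=2\sqrt y\,K_1(2\sqrt y),
\]
where $K_1$ is the Macdonald function.

Since $f=\Pi(2\delta(1+x))/\Pi(2\delta(1+\lambda))\le1$, we have
\[
0\le f-\Pi(2\delta(1+x))\le1-\Pi(4\delta),
\]
and the mean of the right side tends to zero. Hence ${\cal F}(y/2\delta,\lambda)\to\Phi(y)$ uniformly in $\lambda$, for each $y>0$. The $y$-derivatives converge in the same way, because ${\cal F}$ is convex in $x$. By (\ref{Q}), ${\rm Prob}(2\delta X>y)\to\Phi-y\Phi'$. This function decreases from $1$ to $0$, with derivative $-y\Phi''=-\Phi$. So $4\delta/\tau=2\delta(X+1)$ has limiting density $\Phi$. Written in terms of $\tau$, this is the scaling law in Eq.~(17) of \cite{F}:
\begin{equation}
{\cal P}(\tau)=\frac{16}\delta\Big(\frac\delta\tau\Big)^{5/2}K_1\big(4\sqrt{\delta/\tau}\big).
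\end{equation}

\bigskip
{\bf III. Other geometries.}

The Theorem does not restrict the dimension or the disorder of the attached medium, provided the contact is a GUE cavity joined to it by finitely many channels. The function ${\cal F}$, which in \cite{F} comes from the $\sigma$-model, is then the ordinary average (\ref{F}) over the reflection eigenvalues of the medium. The passage from (a) to (b) needs no model of the contact. It gives (\ref{main}) for any system whose local Green function has a law of the Mirlin--Fyodorov form, which is the hypothesis used in \cite{F}.

We have not repeated the further asymptotic estimates for wires in \cite{F}, namely the log-normal tails and the short or strongly absorbing samples. The behaviour at the Anderson transition is proposed there as a qualitative scenario, and we make no claim about it.

\end{document}
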